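# A Short Proof of the Comparison Between the Sherali-Adams, Lovász-Schrijver and Lasserre Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent (2003) proved that, for a polytope $K\subseteq[0,1]^n$ given by linear inequalities, the Lasserre relaxation of order $t$ lies inside both the Sherali-Adams relaxation of order $t$ and the $t$-th semidefinite Lovász-Schrijver iterate. We prove this theorem, together with its step-by-step form, from a single lemma about the Lovász-Schrijver operators. The lemma is the familiar conditioning argument, stated for an arbitrary family of constraints that includes the bounds $0\le x_i\le 1$. It reduces the comparison to three inclusions between sets of polynomials, which can be checked by inspection. No Möbius inversion, block matrix computation or Gram factorization is needed. We also recover Laurent's comparison and convergence results for polynomial constraints, at the same orders.

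**Keywords:** $0-1$ polytope, lift-and-project, linear relaxation, semidefinite relaxation, conditioning.

## 1 Introduction

Let $K\subseteq[0,1]^n$ be a polytope given by linear inequalities. A basic task in $0-1$ programming is to pass from $K$ to the polytope

$$P:=\mathrm{conv}(K\cap\{0,1\}^n).$$

Three general methods do so in at most $n$ steps. Sherali and Adams (1990) construct linear relaxations $S_t(K)$. Lovász and Schrijver (1991) iterate a linear operator $N$ or a semidefinite operator $N_+$. Lasserre (2001) constructs semidefinite relaxations $Q_t(K)$.

Laurent (2003) showed that the last method is the strongest:

$$Q_t(K)\subseteq S_t(K)\cap N_+^t(K)\qquad(t=1,\dots,n).$$

She established the sharper inclusions $Q_t(K)\subseteq N_+(Q_{t-1}(K))$ and $S_t(K)\subseteq N(S_{t-1}(K))$, and gave an elementary proof of convergence. Her argument diagonalizes moment matrices by Möbius inversion. It then uses a commutation rule for the shift operator and one lemma on shifted moment matrices for each of the two hierarchies.

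Other routes are now available. Gvozdenović, Laurent and Vallentin (2009) unfold the recursion defining $N_+^t(K)$ and pass through an intermediate block-diagonal hierarchy. Au and Tunçel (2016) prove a step-by-step inclusion for a semidefinite version of the Sherali-Adams operator. Rothvoß (2013) uses Gram vectors to show that conditioning a Lasserre solution on one variable costs one level.

The work closest to ours replaces moment matrices by linear functionals, or *pseudo-expectations* (Barak et al. 2012; see the monograph of Fleming, Kothari and Pitassi 2019). There, conditioning means multiplying by $x_i$ or $1-x_i$, and more generally one may reweight by a square (Barak, Kelner and Steurer 2014). We borrow this operation, along with the standard fact that products of the factors $x_i$ and $1-x_i$ are squares on $\{0,1\}^n$.

Our simplification lies in the structure of the proof, and we claim no new identity. We condition only once, before the Sherali-Adams and Lasserre sets are even defined, and for an arbitrary family of constraints (Lemma 1). At that level of generality the conditioned functional is feasible by hypothesis. The comparisons then follow without examining a feasible solution of either hierarchy.

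Section 2 recalls the operators $N$ and $N_+$. Section 3 proves the lemma and a criterion for convergence, and describes the other two hierarchies. Section 4 proves the theorem. Section 5, which is not needed for the proof, gives two further uses of the lemma.

## 2 The Lovász-Schrijver hierarchy

For a convex set $C\subseteq[0,1]^n$, where $n\ge1$, consider the cone

$$\tilde C:=\{0\}\cup\Big\{\lambda\binom1z \;\Big|\; z\in C,\ \lambda>0\Big\}\subseteq\mathbb R^{n+1}.$$

Write $e_0,\dots,e_n$ for the unit vectors of $\mathbb R^{n+1}$. A point $z$ belongs to $N(C)$ if $\binom1z=Ye_0$ for some symmetric matrix $Y$ such that

$$Y_{jj}=Y_{0j},\qquad Ye_j\in\tilde C,\qquad Y(e_0-e_j)\in\tilde C\qquad(j=1,\dots,n).\tag{1}$$

It belongs to $N_+(C)$ if $Y$ can also be chosen positive semidefinite. Both operators clearly preserve inclusion. Their $t$-th iterates are denoted by $N^t$ and $N_+^t$.

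## 3 The Sherali-Adams and Lasserre hierarchies

From now on we allow polynomial constraints. Let $G=\{g_1,\dots,g_m\}$ be a set of multilinear polynomials, and put

$$K:=\{z\in[0,1]^n\mid g(z)\ge0\text{ for all }g\in G\},\qquad F:=K\cap\{0,1\}^n,\qquad P:=\mathrm{conv}(F).$$

Let $w_\ell$ be the degree of $g_\ell$, and set $v_\ell:=\lceil w_\ell/2\rceil$, $w:=\max_\ell w_\ell$ and $v:=\max_\ell v_\ell$. We assume that $w\ge1$; the trivial case without constraints is covered in Remark 6. The *linear case* is the case $w=v=1$.

### 3.1 Preliminary results

Let $\mathcal A$ be the algebra of real functions on $\{0,1\}^n$. Let $x_1,\dots,x_n\in\mathcal A$ be the coordinate functions and $\bar x:=(1,x_1,\dots,x_n)^T$. The monomials $x^I:=\prod_{i\in I}x_i$ form a basis of $\mathcal A$, and degrees refer to this basis.

A vector $y=(y_I)$ indexed by the subsets of $\{1,\dots,n\}$ is thus the same thing as a linear functional $L$ on $\mathcal A$, via $y_I=L(x^I)$. We apply $L$ entrywise to vectors and matrices. For any set $T\subseteq\mathcal A$, define the convex set

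$$[T]:=\{(L(x_1),\dots,L(x_n))^T\mid L\text{ linear},\ L(1)=1,\ L\ge0\text{ on }T\}.$$

Note that $T\subseteq T'$ implies $[T']\subseteq[T]$.

Write $TT':=\{ff'\mid f\in T,\ f'\in T'\}$, and define powers accordingly, with $T^0:=\{1\}$. We use the two families

$$\Lambda:=\{1,\ x_1,\dots,x_n,\ 1-x_1,\dots,1-x_n\},\qquad \Sigma_d:=\{p^2\mid p\in\mathcal A,\ \deg p\le d\}.$$

Both $\Lambda^d$ and $\Sigma_d$ increase with $d$. Each member of $\Lambda$ is its own square, and $p^2q^2=(pq)^2$. Hence

$$\Lambda\subseteq\Sigma_1,\qquad \Sigma_c\Sigma_d\subseteq\Sigma_{c+d},\qquad\text{and so}\qquad\Lambda^d\subseteq\Sigma_d.\tag{2}$$

**Lemma 1.** *If $\Lambda\subseteq T\subseteq\mathcal A$, then $[\Lambda T]\subseteq N([T])$ and $[\Lambda T\cup\Sigma_1]\subseteq N_+([T])$.*

PROOF. For any linear functional $L$ and any $f\in\mathcal A$,

$$L\ge0\text{ on }fT\quad\Longrightarrow\quad L(f\bar x)\in\widetilde{[T]}.\tag{3}$$

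Indeed, if $L(f)>0$, the functional $h\mapsto L(fh)/L(f)$ meets the conditions in the definition of $[T]$. Otherwise, $\Lambda\subseteq T$ gives $0\le L(fx_i)\le L(f)\le0$ for all $i$, so that $L(f\bar x)=0$.

Now let $z\in[\Lambda T]$ be given by the functional $L$, and put $Y:=L(\bar x\bar x^T)$. This matrix is symmetric, $Ye_0=\binom1z$, and $Y_{jj}=Y_{0j}$ because $x_j^2=x_j$. By (3), the vectors $Ye_j=L(x_j\bar x)$ and $Y(e_0-e_j)=L((1-x_j)\bar x)$ lie in $\widetilde{[T]}$. Thus $z\in N([T])$. If $L$ is also nonnegative on $\Sigma_1$, then $c^TYc=L((c^T\bar x)^2)\ge0$ for all $c\in\mathbb R^{n+1}$, and $z\in N_+([T])$. ∎

The second lemma is the usual argument for convergence, and is used only for that purpose.

**Lemma 2.** *If $T\supseteq\Lambda^n\cup\Lambda^nG$ and every member of $T$ is nonnegative on $F$, then $[T]=P$.*

PROOF. Taking for $L$ the evaluation at a point of $F$ shows that $F\subseteq[T]$. Hence $P\subseteq[T]$.

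Conversely, let $z\in[T]$ be given by $L$. The indicator function $\delta_a$ of a point $a\in\{0,1\}^n$ belongs to $\Lambda^n$. Therefore $L(\delta_a)\ge0$ and $g(a)L(\delta_a)=L(\delta_ag)\ge0$ for all $g\in G$, which forces $L(\delta_a)=0$ when $a\notin F$. Applying $L$ to the identity $\bar x=\sum_a\delta_a\binom1a$ gives $\binom1z=\sum_{a\in F}L(\delta_a)\binom1a$. So $z\in P$. ∎

We next write the two hierarchies in the form $[T]$. Their usual definitions retain only the coordinates $y_I$ up to a certain degree. The remaining coordinates occur in no constraint, so keeping them does not change the projection on $\mathbb R^n$.

### 3.2 The Sherali-Adams hierarchy

For disjoint sets $I$ and $J$, the product $\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$ is the indicator of a face of the cube of codimension $|I\cup J|$. For $0\le t\le n$, the set $S_t(K)$ consists of the points $(L(x_i))_{i=1}^n$, where $L(1)=1$ and

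- $L(fg)\ge0$ for every $g\in G$ and every face indicator $f$ of codimension $t$;
- $L(f)\ge0$ for every face indicator $f$ of codimension $\min(t+w,n)$.

The nonzero members of $\Lambda^d$ are the face indicators of codimension at most $\min(d,n)$, and each of them is a sum of face indicators of codimension exactly $\min(d,n)$. Therefore

$$S_t(K)=[A_t],\qquad\text{where }A_t:=\Lambda^{t+w}\cup\Lambda^tG.\tag{4}$$

In the linear case, $A_0=\Lambda\cup G$ consists of the constant $1$ and the affine functions defining $K$. Hence $S_0(K)=K$ in that case, in agreement with Laurent's convention.

**Remark 3.** Laurent also gives a semidefinite description of $S_t(K)$. For a set $U$ of variables and $g\in G\cup\{1\}$, it requires the matrix $(L(gx^{I\cup J}))_{I,J\subseteq U}$ to be positive semidefinite. This says that $L(gp^2)\ge0$ for every function $p$ of the variables in $U$. Let $f_a$ be the indicator of the face on which these variables take the values $a\in\{0,1\}^U$. Since $f_a=f_a^2$ and $p^2=\sum_ap(a)^2f_a$, the requirement is equivalent to $L(gf_a)\ge0$ for all $a$. So the two descriptions agree.

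### 3.3 The Lasserre hierarchy

For $g\in\mathcal A$, let $M_d(g*y)$ be the matrix $(L(gx^{I\cup J}))_{|I|,|J|\le d}$, written $M_d(y)$ when $g=1$. For $t\ge v-1$, the set $Q_t(K)$ consists of the points $(L(x_i))_{i=1}^n$, where $L(1)=1$ and

$$M_{t+1}(y)\succeq0,\qquad M_{t+1-v_\ell}(g_\ell*y)\succeq0\quad(\ell=1,\dots,m).$$

If $p=\sum_{|I|\le d}c_Ix^I$, then $c^TM_d(g*y)\,c=L(gp^2)$. Therefore

$$Q_t(K)=[B_t],\qquad\text{where }B_t:=\Sigma_{t+1}\cup\bigcup_{\ell=1}^m g_\ell\,\Sigma_{t+1-v_\ell}.\tag{5}$$

## 4 Comparing the three hierarchies

**Theorem 4.** *Let $K\subseteq[0,1]^n$ be defined by multilinear polynomials of maximum degree $w\ge1$, and let $v=\lceil w/2\rceil$. Then:*

(i) *$S_t(K)\subseteq N(S_{t-1}(K))$ for $1\le t\le n$.*

(ii) *$Q_t(K)\subseteq N_+(Q_{t-1}(K))$ for $t\ge v$.*

(iii) *$Q_{t+w-1}(K)\subseteq S_t(K)$ for $0\le t\le n$.*

(iv) *$S_n(K)=Q_{n+v-1}(K)=P$.*

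PROOF. By (2) and the inequalities $v_\ell\le w$, the families in (4) and (5) satisfy

$$\Lambda A_{t-1}\subseteq A_t,\qquad\Lambda B_{t-1}\cup\Sigma_1\subseteq B_t,\qquad A_t\subseteq B_{t+w-1}\tag{6}$$

for $t$ in the ranges of (i), (ii) and (iii), respectively. As $A_{t-1}$ and $B_{t-1}$ contain $\Lambda$, Lemma 1 turns the first two inclusions into (i) and (ii). The third gives (iii). Finally, $A_n$ and $B_{n+v-1}$ contain $\Lambda^n\cup\Lambda^nG$, again by (2), and their members are nonnegative on $F$. So Lemma 2 gives (iv). ∎

**Corollary 5.** *In the linear case, for $t=1,\dots,n$,*

$$Q_t(K)\subseteq S_t(K)\subseteq N^t(K)\qquad\text{and}\qquad Q_t(K)\subseteq N_+^t(K).$$

PROOF. Part (iii) gives $Q_t(K)\subseteq S_t(K)$, and also $Q_0(K)\subseteq S_0(K)=K$. Now iterate (i) and (ii). ∎

**Remark 6.** When there are no constraints, Laurent sets $v=w=0$ and $S_0(K)=K=[0,1]^n$. Then $S_t(K)=[\Lambda^t]$ for $t\ge1$ and $Q_t(K)=[\Sigma_{t+1}]$ for $t\ge0$. These families contain $\Lambda$ and consist of nonnegative functions, so all these sets equal the cube. The convex sets $N(K)$ and $N_+(K)$ contain each vertex $a$ of the cube, as the matrix $Y=\binom1a\binom1a^T$ shows. Hence (i)–(iii) and Corollary 5 hold trivially for $1\le t\le n$, and so does (iv).

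**A comparison with the earlier proofs.** Parts (i), (ii) and (iii) contain Theorem 12, Theorem 14 and Proposition 10 of Laurent (2003), the first two of which are stated there for polytopes. Part (iv) is the convergence result of her Section 3, and Corollary 5 contains her Corollaries 13 and 15.

Her proof shows separately, for each hierarchy, that a shifted solution satisfies the matrix inequalities of the previous level. This is the role of her Lemmas 5 and 7 and of the commutation rule. A proof by Gram vectors replaces that verification, for the Lasserre hierarchy, by the construction of new vectors for the conditioned moment matrices. With pseudo-expectations it becomes the identity $L(x_jgp^2)=L(g(x_jp)^2)$, which is also what underlies the middle inclusion in (6).

For part (ii) taken alone, our proof is thus the pseudo-expectation argument in a different order. The saving concerns the theorem as a whole: there is one conditioning step and one verification of (1), and all that is specific to the two hierarchies in (i)–(iii) is the line (6).

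## 5 Two applications

### 5.1 Application to a block-diagonal hierarchy

Consider the linear case, and let $1\le t\le n$. Gvozdenović, Laurent and Vallentin (2009) introduce a relaxation $\tilde L^t(K)$, which we normalize by $L(1)=1$. In its block-diagonal form, it requires that $L(f\bar x\bar x^T)$ be positive semidefinite and satisfy (1) with $C=K$, for each face indicator $f$ of codimension $t-1$. Summing face indicators as in Section 3.2, we find

$$\tilde L^t(K)=[D_t],\qquad\text{where }D_t:=A_t\cup\Lambda^{t-1}\Sigma_1.$$

With $D_0:=A_0$, we have $D_t=\Lambda D_{t-1}\cup\Sigma_1$. Lemma 1 gives $[D_t]\subseteq N_+([D_{t-1}])$, and hence $\tilde L^t(K)\subseteq N_+^t(K)$. This is the inclusion in their Proposition 2.5, obtained without unfolding the recursion.

### 5.2 Application to iterated Lasserre relaxations

For a convex set $C\subseteq[0,1]^n$, let $C^*$ be the set of all affine functions that are nonnegative on $C$. Then $\bar Q_s(C):=[\Sigma_{s+1}\cup\Sigma_sC^*]$ is the Lasserre relaxation of order $s$ built from all linear inequalities valid for $C$. Reweighting by squares shows that Theorem 4(ii) has an analogue with $\bar Q_s$ in place of $N_+$.

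**Proposition 7.** *For $K$ as in Theorem 4, $s\ge0$ and $t\ge v-1$, we have $Q_{s+t}(K)\subseteq\bar Q_s(Q_t(K))$.*

PROOF. Let $L$ be nonnegative on $B_{s+t}$. By (2), this family contains $\Sigma_{s+1}\cup\Sigma_sB_t$. For $f\in\Sigma_s$, implication (3) with $T=B_t$ gives $L(f\bar x)\in\widetilde{Q_t(K)}$. Hence $L(fh)\ge0$ for every $h\in Q_t(K)^*$. So $L$ is nonnegative on $\Sigma_{s+1}\cup\Sigma_sQ_t(K)^*$. ∎
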